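\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{Stochastic optimal transport with a non--convex cost: uniqueness and the Markov property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Brownian motion is to be steered between two given distributions on $\R^d$ at least cost. The cost is a function of the speed, with power growth or with a speed limit that is not the least possible one. It need be neither convex nor concave. We prove that, unless the value equals the lower bound given by Jensen's inequality, there is exactly one minimizer, and it is a strong solution of a stochastic differential equation with a feedback drift. The proof combines a classical dual potential with unique continuation. The exception is necessary. We construct a drift that is not bang--bang but is determined by its terminal distribution, and deduce that on the line every non--convex cost has marginals with no Markovian minimizer.
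\end{abstract}

Keywords: stochastic optimal transport, non--convex cost, Markov property, bang--bang control, unique continuation

AMS subject classifications: 49Q22, 93E20, 49J30, 35B60

\section{Introduction}

Let $d\ge1$ and write $\mathcal P(\R^d)$ for the set of Borel probability measures on $\R^d$. Given $P_0,P_1\in\mathcal P(\R^d)$, let $\A(P_0,P_1)$ be the class of processes
\begin{equation}\label{X}
X(t)=X(0)+\int_0^t\beta(s)ds+W(t),\quad 0\le t\le1,
\end{equation}
such that $X(i)$ has law $P_i$, $i=0,1$. Here $W$ is a Brownian motion for a filtration to which $X$ is adapted, the drift $\beta$ is progressively measurable, and $E\int_0^1|\beta|dt<\infty$. The filtered probability space may depend on $X$. We call $X$ \emph{Markovian} if $\beta(t)=b(t,X(t))$, $dtdP$--a.e., for a Borel function $b$.

The cost is a lower semicontinuous function $L:\R^d\to[0,\infty]$, not identically $\infty$, such that
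\begin{equation}\label{coer}
L(v)\ge C^{-1}|v|^q-C\quad\hbox{for some }q>1,\ C>0.
\end{equation}
The stochastic optimal transportation problem is
\begin{equation}
V=V(P_0,P_1):=\inf\left\{E\int_0^1L(\beta(t))dt: X\in\A(P_0,P_1)\right\}.
\end{equation}
Put $H(p):=\sup_v\{p\cdot v-L(v)\}$. Let $\bar L:=H^*$ be the convex envelope of $L$, and let $\bar V$ be the problem with $\bar L$ in place of $L$. The vector $m:=E[X(1)-X(0)]$ depends only on $P_0$ and $P_1$ (truncate the coordinates of $X(0)$ and $X(1)$, and use dominated convergence). By Jensen's inequality,
\begin{equation}\label{jensen}
V\ge\bar V\ge\bar L(m).
\end{equation}

The case $L(v)=|v|^2/2$ is Schr\"odinger's problem. For convex $L$, existence of minimizers and duality are due to Mikami and Thieullen \cite{MT} and Tan and Touzi \cite{TT}. Convexity is also assumed in recent extensions such as \cite{HLMPT,HL}. If $L$ is strictly convex, minimizers are Markovian, since passing from $\beta(t)$ to $E[\beta(t)|X(t)]$ preserves the marginals and would otherwise lower the cost. If $L$ is not convex, this operation can raise the cost. When the terminal law is free, optimal controls are known to exist without convexity \cite{Davis}. When both marginals are fixed, the closest work known to us is \cite[section 3]{M}. It studies the Markov property for non--convex costs when $d=1$ and the diffusion coefficient is not fixed.

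Our starting point is the paper \cite{MY} of Mikami and Yamamoto, which treats non--convex costs without noise. One of its results concerns $L(v)=\ell(|v|)$, with $\ell(r)/r$ non--increasing, under a speed limit $M$. An optimal particle can then alternate between rest and speed $M$ on an arbitrary, even random, schedule, so that minimizers are far from unique. The authors propose the extension to semimartingales as a first step towards a theory of stochastic optimal transport with a non--convex cost.

We show that noise removes this indeterminacy, whatever the shape of $\ell$. Under the growth or feasibility condition (A1) below,
\begin{equation}\label{main}
V>\bar L(m)\quad\Longrightarrow\quad
\begin{array}{l}V\hbox{ has exactly one minimizer; it is Markovian}\\ \hbox{and is a function of }X(0)\hbox{ and }W\end{array}
\end{equation}
(see Theorem \ref{T2} and Corollary \ref{C1}). This holds for radial costs in every dimension and for all costs when $d=1$. It is a stochastic counterpart of the theorem of Gangbo and McCann \cite{GM} on optimal maps, in which the cost has to be strictly convex, or a strictly concave function of the distance.

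The reason for (\ref{main}) is the following. We construct a classical solution $u$ of the Hamilton--Jacobi--Bellman equation such that all optimal drifts for $\bar V$ lie in $\partial H(\nabla u)$. A choice remains only where $\nabla u$ meets the singular set of $H$. For radial $L$ this set is a countable union of spheres. If $\nabla u$ lies on a sphere on a set of positive measure, then some component of $\nabla u$ has a maximum in the sense of Lebesgue density. We prove a strong maximum principle for such maxima and deduce that $\nabla u$ is constant, which forces equality in (\ref{jensen}). Unique continuation is a classical tool for proving bang--bang properties in linear parabolic control \cite{Lions}. There one excludes a large zero set of the adjoint state. Here the set is defined by a nonlinear condition, and the existence of the adjoint state is itself in question.

We also show that the hypothesis in (\ref{main}) cannot be omitted. The cause is a failure of the bang--bang principle for the Fokker--Planck equation. Some distribution on $\R$ can be reached with a feedback drift in $[-1,1]$, but with no feedback drift in $\{-1,1\}$ (see Theorem \ref{T4} and Corollary \ref{C2}).

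Section \ref{S2} contains the statements and section \ref{S3} the proofs. Two auxiliary lemmas are proved in the Appendix.

\section{Main result}\label{S2}

Let $D:=(0,1)\times\R^d$ and
$$\Sigma:=\{p: H\hbox{ is not differentiable at }p\},\quad
\Gamma(p):=\{v:p\cdot v-L(v)=H(p)\}.$$
By (\ref{coer}), $H$ is finite, $\Gamma(p)$ is non--empty and compact, and $\partial H(p)$ is the convex hull of $\Gamma(p)$. Moreover $L=\bar L$ on $\Gamma(p)$ and at the extreme points of $\{\bar L<\infty\}$ (see \cite[Chapter X]{HUL}). Our assumptions are as follows.

\medskip\noindent
(A1). One of the following holds.\\
(i) $L(v)\le C(1+|v|^q)$ with $q$ as in (\ref{coer}), and $V(P_0,P_1)<\infty$.\\
(ii) The set $\{L<\infty\}$ is bounded, and some $X\in\A(P_0,P_1)$ has its drift in a compact subset of the interior of the convex hull of this set.

\medskip\noindent
(A2). $\Sigma$ is covered by the boundaries of countably many compact strictly convex sets. A point counts as such a set.

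\begin{remark}
(A2) holds for every $L$ if $d=1$, since $\Sigma$ is then countable. It holds for every radial $L$, since $H$ is then a convex function of $|p|$. For the same reason it holds if $L(v)=\ell(\|v\|)$ for a norm that is strictly convex and differentiable off the origin. Neither densities nor moments of $P_0$ and $P_1$ are assumed.
\end{remark}

The first theorem provides the dual potential. It does not need (A2).

\begin{theorem}\label{T1}
Assume (A1). There is $u\in C^{1,2}(D)$ such that
\begin{equation}\label{HJB}
\partial_tu+\tfrac12\Delta u+H(\nabla u)=0\quad\hbox{in }D
\end{equation}
and every minimizer of $\bar V$ satisfies
\begin{equation}\label{incl}
\beta(t)\in\partial H(\nabla u(t,X(t))),\quad dtdP\hbox{--a.e.}
\end{equation}
\end{theorem}

From now on $u$ is the function constructed in the proof of Theorem \ref{T1}, and
$$Z:=\{(t,x)\in D:\nabla u(t,x)\in\Sigma\}.$$
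Part (ii) of the next theorem is the main result.

\begin{theorem}\label{T2}
Assume (A1) and (A2).\\
(i) $V=\bar V$, and $V$ has a minimizer.\\
(ii) Suppose that $V>\bar L(m)$. Then $Z$ has Lebesgue measure zero. The problems $V$ and $\bar V$ have the same minimizer, which is unique in law. It solves
\begin{equation}\label{SDE}
dX(t)=\nabla H(\nabla u(t,X(t)))dt+dW(t)
\end{equation}
and is adapted to the completed filtration generated by $X(0)$ and $W$.
\end{theorem}

\begin{remark}
Let $L(v)=\ell(|v|)$ with $\ell(r)>\ell(0)$ for $r>0$, assume (A1), and let $\gamma$ be the standard Gaussian law. If $V=\bar L(m)$, then the drift of a minimizer lies in $\partial H(p)$ for $p\in\partial\bar L(m)$, and this set is contained in a ray from the origin. Hence $V>\bar L(m)$ if $m=0$ and $P_1\ne P_0*\gamma$. For $d\ge2$, the inequality also holds unless $P_1$ and $P_0*\gamma$ have the same orthogonal projection on some hyperplane.
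\end{remark}

For the costs of \cite{MY}, such as $\ell(r)=r^\alpha$ with $0<\alpha\le1$, we obtain the following semimartingale version of \cite[Theorem 2.3]{MY} with a constant speed limit.

\begin{corollary}\label{C1}
Let $\ell:[0,M]\to[0,\infty)$ be such that $\ell(0)=0<\ell(M)$ and $\ell(r)/r$ is non--increasing. Suppose that some process in $\A(P_0,P_1)$ has $|\beta|\le M'$ for a constant $M'<M$. Then
$$\min E\int_0^1\ell(|\beta(t)|)dt=\frac{\ell(M)}M\min E\int_0^1|\beta(t)|dt,$$
where both minima are over $X\in\A(P_0,P_1)$ with $|\beta|\le M$ and are attained. Suppose also that there is no unit vector $e$ for which some such $X$ has its drift in $[0,M]e$. Then the minimizer is unique in law and does not depend on $\ell$. Its drift is $b(t,X(t))$, where
$$b=M\frac{\nabla u}{|\nabla u|}1_{\{|\nabla u|>1\}},\qquad
\partial_tu+\tfrac12\Delta u+M(|\nabla u|-1)_+=0.$$
\end{corollary}

If $\Sigma$ has flat pieces, a single component of $\nabla u$ may degenerate. The next theorem covers all costs with bounded speeds in the plane. It also covers, in every dimension, costs that allow only finitely many velocities.

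\begin{theorem}\label{T3}
Assume (A1,ii). Suppose that $d=2$, or that $\Sigma$ is covered by the boundaries of countably many convex sets. Then either the conclusions of Theorem \ref{T2}, (ii) hold, or $e\cdot\nabla u$ is constant on $D$ for some unit vector $e$.
\end{theorem}

We turn to the necessity of the hypotheses. Fix a compact nowhere dense set $T_0\subset(0,1)$ of positive measure, and put $S:=T_0\times[-1,1]$.

\begin{theorem}\label{T4}
Let $d=1$, $P_0\in\mathcal P(\R)$ and $|\theta|<\kappa$. There is a Borel function $b$ on $D$ with the following properties.\\
(i) $b=\theta$ on $S$ and $b\in\{-\kappa,\kappa\}$ off $S$. Each of the values $\pm\kappa$ is taken on a set of positive measure.\\
(ii) Let $P_1$ be the law of $X(1)$, where $dX=b(t,X)dt+dW$ and $X(0)$ has law $P_0$. Then every $X'\in\A(P_0,P_1)$ whose drift satisfies $|\beta'|\le\kappa$ has
$$E[\beta'(t)|X'(t)]=b(t,X'(t)),\quad dtdP\hbox{--a.e.}$$
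\end{theorem}

\begin{corollary}\label{C2}
(i) Suppose that $d=1$, or that $L(v)=\ell(|v|)$ with $\ell(r)>\ell(0)$ for $r>0$. If $L$ is not convex, there is $P_1$ such that $V(\delta_0,P_1)=\bar L(m)<\infty$ and $V(\delta_0,P_1)$ has minimizers, none of which is Markovian.\\
(ii) Let $d=1$ and $0<\alpha<1$. Let $L(v)=|v|^\alpha$ for $|v|\le M$ and $L(v)=\infty$ otherwise. There is $P_1$ such that $\bar L(m)<V(\delta_0,P_1)<\infty$ and no minimizer is Markovian.
\end{corollary}

Thus neither the inequality $V>\bar L(m)$ nor the strict feasibility in (A1,ii) can be removed from Theorem \ref{T2}, (ii). We do not treat general non--radial costs for $d\ge3$, or costs that depend on $(t,x)$.

\section{Proofs of results in section \ref{S2}}\label{S3}

We write $\jp x:=(1+|x|^2)^{1/2}$, $q':=q/(q-1)$, and $|\cdot|$ for Lebesgue measure. Positive constants $c,C,C_\eps$ may change from line to line and never depend on $n$. The space $\mathcal W_r$ consists of the functions $w$ with $w,\partial_tw,\nabla w,\nabla^2w\in L^r$. We use the interior $\mathcal W_r$ estimates, the embedding theorems and the maximum principles for the heat operator with a bounded drift (see \cite{Lie}).

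We need two unique continuation theorems \cite[Theorems 4.1 and 5.1]{ESS} (see also \cite{EF} for the first). Let $w$ be continuous on $[t_0,t_1)\times O$ and of class $\mathcal W_2$ on bounded subsets of $(t_0,t_1)\times O$. Suppose that $|\partial_tw+\frac12\Delta w|\le C|\nabla w|$ a.e.

\medskip\noindent
(UC1). If $O$ is a ball centered at $x_0$ and $|w|\le C_k(|x-x_0|+\sqrt{t-t_0})^k$ for every $k$, then $w(t_0,\cdot)=0$ in $O$.

\noindent
(UC2). If $O$ is a half--space, $|w|\le Ce^{C|x|^2}$ and $w(t_0,\cdot)=0$, then $w=0$.

\medskip
The next two lemmas are proved in the Appendix. The first is a form of the duality theorem of \cite{MT,TT}.

\begin{lemma}\label{Ldual}
Assume (A1). Then $\bar V$ has a minimizer. There are mollifications $H_n$ of $H$, at scales at most $1/n$, and smooth functions $u_n$ on $[0,1]\times\R^d$, each bounded with all its derivatives, such that
\begin{equation}\label{HJBn}
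\partial_tu_n+\tfrac12\Delta u_n+H_n(\nabla u_n)=0
\end{equation}
and, for every $X\in\A(P_0,P_1)$,
\begin{equation}\label{gap}
E\int_0^1\{\beta(t)\cdot\nabla u_n-H(\nabla u_n)\}(t,X(t))dt\ge\bar V-\frac3n.
\end{equation}
\end{lemma}

\begin{lemma}\label{Lpur}
Let $X\in\A(P_0,P_1)$ have a bounded drift, and let $b$ be a bounded Borel function with $b(t,X(t))=E[\beta(t)|X(t)]$.\\
(i) Let $v(t,x,y)$ be bounded and Borel, with $\int_0^1v(t,x,y)dy=b(t,x)$. Then some process in $\A(P_0,P_1)$ has cost $E\int_0^1\int_0^1L(v(t,X(t),y))dydt$.\\
(ii) If $\beta\in\partial H(p_0)$ for a fixed $p_0$, then $V=\bar V=\bar L(m)<\infty$ and $V$ has a minimizer. The drift of every minimizer lies in $\Gamma(p_0)$.
\end{lemma}

Put $a_n:=\nabla H_n(\nabla u_n)$ and $\cL:=\partial_t+\frac12\Delta+a_n\cdot\nabla$. Differentiating (\ref{HJBn}) gives
\begin{equation}\label{linn}
\cL\nabla u_n=0,\qquad\cL\partial_tu_n=0.
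\end{equation}
We first prove a Harnack inequality by the method of Li and Yau \cite{LY}, and a gradient bound of the type obtained in \cite{SZ}. No strict convexity of $H$ is used.

\begin{lemma}\label{Lest}
Assume (A1,i). For $0\le s<t\le1-\eps$ and $x,y\in\R^d$,
\begin{equation}\label{har}
u_n(t,y)-u_n(s,x)\le C_\eps+C\frac{|y-x|^q}{(t-s)^{q-1}},
\end{equation}
\begin{equation}\label{grad}
|\nabla u_n(t,x)|\le C_\eps\Bigl(1+\sup_{[t,t+\eps]\times B_1(x)}u_n-u_n(t,x)\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The growth of $L$ and the convexity of $H_n$ give
\begin{equation}\label{Hn}
c\jp p^{q'}-C\le H_n(p)\le C\jp p^{q'},\quad
c\jp p^{q'-1}-C\le|\nabla H_n(p)|\le C\jp p^{q'-1}.
\end{equation}
Since $H_n^*(v)\ge c|v|^q-C$, we also have
\begin{equation}\label{Hn2}
p\cdot\nabla H_n(p)-H_n(p)=H_n^*(\nabla H_n(p))\ge c\jp p^{q'}-C.
\end{equation}
Choose $G(p)=c_0\jp p^{q'}$ and $C_0>0$ with $H_n\ge2G-C_0$. As $q'>1$, we have $\nabla^2G(p)\ge c\jp p^{-1}I$. In the rest of the proof $p$ stands for $\nabla u_n$.

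Let $F:=\partial_tu_n+G(p)$. Where $F\ge2C_0$,
$$-\tfrac12\Delta u_n=\partial_tu_n+H_n(p)\ge F+G-C_0\ge\tfrac12(F+G).$$
At such points (\ref{linn}) yields
$$\cL F\ge c\jp p^{-1}|\nabla^2u_n|^2\ge c(F+G)^{2-1/q'}\ge cF^{1+1/q}.$$
For large $K$, the function $\varphi(t):=K(1-t)^{-q}$ satisfies $\varphi\ge2C_0$ and $\varphi'\le c\varphi^{1+1/q}$. Thus $\cL(F-\varphi)\ge0$ on $\{F>\varphi\}$. For fixed $n$, both $F$ and $a_n$ are bounded, and $F<\varphi$ near $t=1$. The maximum principle gives $F\le\varphi$. Hence $\partial_tu_n+v\cdot\nabla u_n\le\varphi+C|v|^q$ for all $v$. Integration along a segment proves (\ref{har}).

To prove (\ref{grad}), let $Q:=[t,t+\eps]\times\bar B_1(x)$. Take a smooth $\eta:Q\to[0,1]$ with $\eta(t,x)=1$ that vanishes at time $t+\eps$ and on the lateral boundary. Let $k:=\max(2,q-1)$ and
$$\Psi:=\eta^k\jp p+\Lambda u_n,\qquad\Lambda>0.$$
Suppose that $\eta>0$ at a maximum point of $\Psi$ in $Q$. At that point $\cL\Psi\le0$ and $\eta^k\nabla\jp p=-\jp p\nabla\eta^k-\Lambda p$. We have $\cL\jp p\ge0$ by convexity, and $\cL u_n=p\cdot\nabla H_n(p)-H_n(p)$. By (\ref{Hn}) and (\ref{Hn2}),
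$$0\ge\jp p\cL\eta^k+\nabla\eta^k\cdot\nabla\jp p+\Lambda\cL u_n
\ge(c\Lambda-C_\eps)\jp p^{q'}-C_\eps\Lambda\jp p/\eta.$$
With $\Lambda:=2C_\eps/c$ we obtain $\jp p\le C_\eps\eta^{1-q}$, so that $\eta^k\jp p\le C_\eps$. The last bound is trivial if $\eta=0$ at the maximum point. Hence $\Psi(t,x)\le C_\eps+\Lambda\sup_Qu_n$, which proves (\ref{grad}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Normalize $u_n(1/2,0)=0$. We first bound $\nabla u_n$ locally.

Assume (A1,i), and let $X$ minimize $\bar V$. Since $E\int|\beta|^qdt<\infty$, (\ref{gap}) and Young's inequality give $E\int_0^1|\nabla u_n(t,X(t))|^{q'}dt\le C$. Choose $R$ such that the event $A:=\{|X(0)|\le R\}$ has positive probability. Then $E[\sup_t|X(t)|^q;A]<\infty$. By It\^o's formula and (\ref{Hn}), for $\eps<1/6$,
$$E[u_n(1-\eps,X(1-\eps))-u_n(\eps,X(\eps));A]\ge-C.$$
On the other hand, (\ref{har}) gives
$$u_n(1-\eps,y)\le u_n(1-2\eps,0)+C_\eps\jp y^q,\quad
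u_n(\eps,x)\ge u_n(2\eps,0)-C_\eps\jp x^q.$$
Therefore $u_n(2\eps,0)-u_n(1-2\eps,0)\le C_\eps$. By (\ref{har}) again, for $3\eps\le t\le1-3\eps$,
$$u_n(1-2\eps,0)-C_\eps\jp x^q\le u_n(t,x)\le u_n(2\eps,0)+C_\eps\jp x^q.$$
Using the normalization and (\ref{grad}), and renaming $\eps$, we get
\begin{equation}\label{g1}
|u_n|+|\nabla u_n|\le C_\eps\jp x^q\quad\hbox{on }[\eps,1-\eps]\times\R^d.
\end{equation}

Now assume (A1,ii), and let $X$ be the process given there. For some $\delta>0$, $\bar L$ is bounded on the $\delta$--neighborhood of the range of $\beta$. Hence $H(p)\ge\beta\cdot p+\delta|p|-C$, and (\ref{gap}) gives $E\int_0^1|\nabla u_n(t,X(t))|dt\le C$. Since $\beta$ is bounded, Girsanov's theorem and the Cauchy--Schwarz inequality give
$$E\int_0^1|\nabla u_n(t,X(0)+W(t))|^{1/2}dt\le C.$$
For $t\ge\eps/2$, the density of $X(0)+W(t)$ is at least $C_\eps^{-1}e^{-C_\eps|x|^2}$. The drifts $a_n$ are uniformly bounded, because $H$ is Lipschitz. The local maximum estimate for solutions of (\ref{linn}), with exponent $1/2$, now gives
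\begin{equation}\label{g2}
|\nabla u_n|\le C_\eps e^{C_\eps|x|^2}\quad\hbox{on }[\eps,1-\eps]\times\R^d.
\end{equation}

In both cases $\nabla u_n$ and $a_n$ are locally bounded in $D$, uniformly in $n$. By (\ref{linn}), $\nabla u_n$ is locally bounded in $\mathcal W_r$ for every $r<\infty$. In view of (\ref{HJBn}), a subsequence of $u_n$ converges in $C^{1,2}_{\rm loc}(D)$ to a solution $u$ of (\ref{HJB}). We may assume that $a_n\to a$ weakly$^*$ on compact sets. Passing to the limit in (\ref{linn}) and in the inequalities $H_n(p)\ge H_n(\nabla u_n)+a_n\cdot(p-\nabla u_n)$, we find that each $w=e\cdot\nabla u$, $e\in\R^d$, is locally in every $\mathcal W_r$ and satisfies
\begin{equation}\label{lin}
\partial_tw+\tfrac12\Delta w+a\cdot\nabla w=0,\qquad a\in\partial H(\nabla u),\quad\hbox{a.e. in }D.
\end{equation}
The function $u$ inherits (\ref{har}), (\ref{grad}) and (\ref{g1}) under (A1,i), and (\ref{g2}) under (A1,ii).

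Finally, let $X$ be any minimizer of $\bar V$. By (\ref{gap}),
$$E\int_0^1\{\bar L(\beta(t))+H(\nabla u_n)-\beta(t)\cdot\nabla u_n\}(t,X(t))dt\le\frac3n.$$
The integrand is non--negative, so Fatou's lemma gives (\ref{incl}).
\end{proof}

We next study the set $Z$. For $z_0=(t_0,x_0)$ put $Q_r(z_0):=[t_0,t_0+r^2)\times B_r(x_0)$, and let $Q_1:=Q_1(0,0)$. Density points are taken with respect to these cylinders. By Lebesgue's theorem for the parabolic metric, almost every point of a measurable set is a density point of it. The idea of deriving vanishing of infinite order at a density point is taken from the elliptic theory \cite{FG}. Part (ii) below is the strong maximum principle mentioned in the Introduction.

\begin{lemma}\label{Lblow}
Let $w=e\cdot\nabla u$ and $z_0=(t_0,x_0)\in D$.\\
(i) Suppose that $w(t_0,\cdot)$ is not constant. Then there are $r_k\downarrow0$ and $\omega_k>0$ such that the functions
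$$w_k(t,x):=\omega_k^{-1}\{w(t_0+r_k^2t,x_0+r_kx)-w(z_0)\}$$
and their gradients converge locally uniformly in $Q_1$. The limit $w_\infty$ satisfies $\partial_tw_\infty+\frac12\Delta w_\infty=0$, $w_\infty(0,0)=0$ and $w_\infty\not\equiv0$.\\
(ii) If $z_0$ is a density point of $\{w\le w(z_0)\}$ or of $\{\nabla w=0\}$, then $w(t_0,\cdot)$ is constant on $\R^d$.
\end{lemma}

\begin{proof}
(i) Let $\omega(r):=\sup_{Q_r(z_0)}|w-w(z_0)|$. If $\omega(r)=O(r^j)$ for every $j$, then (\ref{lin}) and (UC1), applied on arbitrarily large balls, show that $w(t_0,\cdot)$ is constant. Hence $\omega>0$, and $\omega(r/2)/\omega(r)$ does not tend to $0$ as $r\to0$. Choose $r_k\downarrow0$ with $\omega(r_k/2)\ge c\,\omega(r_k)$, and put $\omega_k:=\omega(r_k)$.

Then $|w_k|\le1$ on $Q_1$, and $w_k$ solves (\ref{lin}) with a drift of size $O(r_k)$. The equation runs backward in time, so the interior estimates hold up to $t=0$. A subsequence therefore converges as stated, and $\sup|w_\infty|\ge c$.

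(ii) Otherwise take $w_\infty$ from (i). In the first case $w_\infty\le0=w_\infty(0,0)$, so that $w_\infty=0$ by the classical strong maximum principle. In the second case $\nabla w_\infty=0$, so that $w_\infty$ is constant by the equation, and again $w_\infty=0$. Both contradict (i).
\end{proof}

The next lemma passes from one time to all times. Under (A1,i) the drift $a$ need not be bounded, so an argument is needed before (UC2) applies.

\begin{lemma}\label{Lprop}
Let $t_0\in(0,1)$.\\
(i) Under (A1,ii), if $e\cdot\nabla u(t_0,\cdot)$ is constant, then $e\cdot\nabla u$ is constant on $D$.\\
(ii) Under (A1), if $\nabla u(t_0,\cdot)\equiv p_0$, then $\nabla u\equiv p_0$ on $D$.
\end{lemma}

\begin{proof}
(i) Subtract the constant. In (\ref{lin}) the drift is bounded, and (\ref{g2}) holds. The solution vanishes for $t>t_0$ by (UC2). It vanishes for $t<t_0$ by Tychonoff's uniqueness theorem for the Cauchy problem.

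(ii) By (i) we may assume (A1,i). Put $v:=u-p_0\cdot x-u(t_0,0)$, so that $v(t_0,\cdot)=0$. We claim that $v$ is bounded on a strip $\{|t-t_0|\le\tau\}$. Granting this, (\ref{grad}) shows that $\nabla u$, and hence $a$, is bounded on a smaller strip. The argument of (i) gives $\nabla u=p_0$ there. Thus $\{t:\nabla u(t,\cdot)\equiv p_0\}$ is open. It is also closed in $(0,1)$, and the assertion follows.

To prove the claim, fix $t_0<t_1<t_2<1$. By (\ref{har}) with $x=y$, we have $v\ge-C$ for $t\le t_0$ and $v\le C$ for $t_0\le t\le t_2$. For the opposite bounds we use smooth functions $\psi$ with
\begin{equation}\label{super}
\partial_t\psi+\tfrac12\Delta\psi+H(p_0+\nabla\psi)<0.
\end{equation}
By (\ref{HJB}), a maximum of $v-\psi$ over a closed strip can be attained only at its final time. Let $x_0\in\R^d$. The constants below do not depend on $x_0$.

By (\ref{g1}), choose $K>1$ with $v\le(K-1)\jp x^q$ for $t_0/2\le t\le t_0$. Since $(q-1)q'=q$, the function
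$$\psi:=(K+N(t_0-t))\jp{x-x_0}^q$$
satisfies (\ref{super}) for $t_0-1/N\le t\le t_0$ if $N$ is large. Also $v-\psi\to-\infty$ as $|x|\to\infty$. Hence $v\le\psi$ on this strip, and $v(t,x_0)\le K+1$.

Next, $\psi:=\jp{x-x_0}+N(t_2-t)$ satisfies (\ref{super}) for large $N$. As $v\le C$ on $[t_0,t_2]\times\R^d$, the function $v-\psi$ attains its maximum over this strip at a point $(t_2,y)$. Comparison with the value at $(t_0,x_0)$ gives
$$v(t_2,y)-\jp{y-x_0}\ge-1-N.$$
Thus $|y-x_0|\le C$ and $v(t_2,y)\ge-C$. By (\ref{har}), $v(t,x_0)\ge-C$ for $t_0\le t\le t_1$. This proves the claim.
\end{proof}

\begin{lemma}\label{Luniq}
Assume (A1). If $|Z|=0$, then $V=\bar V$ and the conclusions of Theorem \ref{T2}, (ii) hold.
\end{lemma}

\begin{proof}
Put $b:=\nabla H(\nabla u)$ off $Z$ and $b:=0$ on $Z$. Then $a=b$ a.e. Let $X$ be a minimizer of $\bar V$. By (\ref{incl}), $\beta(s)$ is bounded as long as $(s,X(s))$ stays in a compact subset of $D$. For $0<t<1$, on the event $\{\sup_s|X(s)|\le R\}$, the variable $X(t)$ equals
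$$X(t/2)+\int_{t/2}^t\beta(s)1_{\{|X(s)|\le R\}}ds+W(t)-W(t/2),$$
which has a density by Girsanov's theorem. Hence $X(t)$ has a density, and (\ref{incl}) becomes $\beta(t)=b(t,X(t))$. Off $Z$ we have $b\in\Gamma(\nabla u)$, so $L(\beta)=\bar L(\beta)$. It follows that $V=\bar V$, that the two problems have the same minimizers, and that these solve (\ref{SDE}).

We next show that
\begin{equation}\label{bdd}
\sup_{0<t\le T}|b(t,X(t))|<\infty\quad\hbox{a.s., for each }T<1.
\end{equation}
This is clear under (A1,ii). Assume (A1,i) and put $Y(t):=1_{\{|X(0)|\le R\}}\nabla u(t,X(t))$. By (\ref{lin}) and the It\^o--Krylov formula, $Y$ is a continuous local martingale on each $[\eps,T]$. By (\ref{g1}) and $E\int|\beta|^qdt<\infty$, its supremum over $[\eps,T]$ is integrable, so it is a martingale. Doob's inequality gives $P(\sup_{[\eps,T]}|Y|>K)\le E|Y(T)|/K$. Letting $\eps\to0$, then $K\to\infty$ and $R\to\infty$, we obtain (\ref{bdd}).

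Let $b_K:=b1_{\{|b|\le K\}}$. By Veretennikov's theorem \cite{Ver}, an equation with a bounded Borel drift and additive Brownian noise has a pathwise unique strong solution. Let $X_K$ be the solution with drift $b_K$, initial value $X(0)$ and noise $W$. Then $X=X_K$ up to the stopping time $\inf\{t:\int_0^t|b-b_K|(s,X(s))ds>0\}$. By (\ref{bdd}), $X_K\to X$ on $[0,1)$ a.s. Thus $X$ is a non--anticipating function of $(X(0),W)$, and this function is the same for all minimizers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $|Z|=0$, Lemmas \ref{Ldual} and \ref{Luniq} give all the assertions. Suppose that $|Z|>0$. By (A2), there is a compact strictly convex set $K$ such that $Z':=\{\nabla u\in\partial K\}$ has positive measure.

Let $z_0=(t_0,x_0)\in Z'$ be a density point of $Z'$. Let $e$ be an outer unit normal of $K$ at $\nabla u(z_0)$, and put $w:=e\cdot\nabla u$. Then $w\le w(z_0)$ on $Z'$. By Lemma \ref{Lblow}, (ii),
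\begin{equation}\label{slice}
e\cdot\nabla u(t_0,x)=e\cdot\nabla u(z_0),\quad x\in\R^d.
\end{equation}
A supporting hyperplane meets $K$ in only one point. Hence $\nabla u(t_0,\cdot)$ is constant on the slice $\{x:(t_0,x)\in Z'\}$, and $\nabla^2u(t_0,\cdot)=0$ a.e. on this slice. By Fubini's theorem, $\nabla^2u=0$ a.e. on $Z'$.

Apply Lemma \ref{Lblow}, (ii) to each component of $\nabla u$ at a density point of $\{\nabla^2u=0\}$. It shows that $\nabla u(t,\cdot)$ is a constant $p_0$ for some $t$. By Lemma \ref{Lprop}, $\nabla u\equiv p_0$ on $D$. By (\ref{incl}), a minimizer of $\bar V$ has its drift in $\partial H(p_0)$. Lemma \ref{Lpur}, (ii) shows that $V=\bar V=\bar L(m)$ and that $V$ is attained. This proves (i), and shows that $|Z|>0$ is impossible under the hypothesis of (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Apply Theorem \ref{T2} to the cost given by $L(v):=|v|$ if $|v|\in\{0,M\}$ and $L(v):=\infty$ otherwise. Then $H(p)=M(|p|-1)_+$, and $\bar L(v)=|v|$ for $|v|\le M$. On this ball,
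$$\bar L(v)\le\frac M{\ell(M)}\ell(|v|)\le L(v).$$
Theorem \ref{T2}, (i) gives the formula and the attainment. It also shows that minimizers for $L$ are minimizers for $\ell$, and that these are minimizers for $\bar L$. If $V=\bar L(m)$, a minimizer has $E\int|\beta|dt=|E\int\beta dt|$, so its drift lies in $[0,M]e$ for a fixed unit vector $e$. This is excluded, and Theorem \ref{T2}, (ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Lemmas \ref{Luniq} and \ref{Lprop}, (i), it suffices to show that if $|Z|>0$, then $e\cdot\nabla u(t_0,\cdot)$ is constant for some $t_0$ and some $e\ne0$. When $\Sigma$ is covered by boundaries of convex sets, this is (\ref{slice}), whose proof used only a supporting hyperplane.

Let $d=2$. The singular set of a convex function on $\R^2$ is covered by countably many rotated graphs of Lipschitz functions \cite{Z}. Hence there are an orthonormal basis $e_1,e_2$ and a Lipschitz function $f$ such that, with $w_i:=e_i\cdot\nabla u$, the set $Z':=\{w_2=f(w_1)\}$ has positive measure. If $|\{\nabla w_1=0\}|>0$, Lemma \ref{Lblow}, (ii) ends the proof. Otherwise, after a rotation of $x$, there is an open box that meets $Z'$ in positive measure and on which $\partial_{x_1}w_1\ge c>0$.

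On this box the map $(t,x_1,x_2)\mapsto(t,w_1,x_2)$ and its inverse preserve null sets. Thus at almost every point of $Z'$ in the box, $f$ is differentiable at $w_1$ and $\nabla w_2=f'(w_1)\nabla w_1$. By Fubini's theorem there is a level $s$ such that the set $N$ of these points with $w_1=s$ has a projection of positive measure on the $(t,x_2)$--plane. Choose $z_0=(t_0,x_0)\in N$ whose projection is a parabolic density point of the projection of $N$. The function $w:=w_2-f'(s)w_1$ satisfies
$$w=w(z_0),\quad\nabla w=0\quad\hbox{on }N.$$
Since $w_1$ is locally in $\mathcal W_r$ for all $r$,
$$w_1(t,x)-s=\nabla w_1(z_0)\cdot(x-x_0)+o(|x-x_0|+|t-t_0|^{1/2}).$$
Together with $\partial_{x_1}w_1\ge c$ and the choice of $z_0$, this shows the following. Along any sequence of scales tending to $0$, every point of $\Pi:=\{(t,x)\in Q_1:\nabla w_1(z_0)\cdot x=0\}$ is a limit of points of the parabolic rescalings of $N$ about $z_0$.

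If $w(t_0,\cdot)$ were not constant, the function $w_\infty$ of Lemma \ref{Lblow}, (i) would therefore vanish on $\Pi$ together with its gradient. By the heat equation, all its normal derivatives would vanish on $\Pi$. Since $w_\infty$ is analytic in $x$, it would vanish identically, a contradiction.
\end{proof}

We now prepare the proof of Theorem \ref{T4}. Let $d=1$, and let $\mathcal B:=\{a\in L^\infty(D):|a|\le\kappa\}$ with the weak$^*$ topology. This set is convex, compact and metrizable. For $a\in\mathcal B$, $f\in L^2(D)$ and $g\in L^2(\R)$, consider
\begin{align}
\partial_t\zeta-\tfrac12\partial_x^2\zeta+a\partial_x\zeta&=f,&\zeta(0,\cdot)&=0,\label{fw}\\
\partial_tp+\tfrac12\partial_x^2p+\partial_x(ap)&=0,&p(1,\cdot)&=g.\label{bw}
\end{align}
Problem (\ref{fw}) has a unique solution in $\mathcal W_2(D)$. It lies in $C([0,1];H^1(\R))$, so it is bounded and continuous. Problem (\ref{bw}) has a unique weak solution $p=p[a,g]$ in $L^2(0,1;H^1(\R))\cap C([0,1];L^2(\R))$. Integration by parts gives
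\begin{equation}\label{pair}
\int_\R\zeta(1,x)g(x)dx=\int_Df\,p[a,g]\,dtdx.
\end{equation}
Let $\mathcal E$ be the set of functions $p=p[a,g]$ for which $ap=\kappa|p|$ a.e.

The next lemma is a nonlinear approximation theorem of Runge type (see \cite{EGP} for linear parabolic equations). The passage from linear to nonlinear equations by a fixed point follows the method of \cite{FPZ} for approximate controllability.

\begin{lemma}\label{Lrunge}
Let $K=T\times[-R,R]$, where $T\subset(0,1)$ is compact and nowhere dense.\\
(i) If $f=0$ off $K$ and the solution of (\ref{fw}) has $\zeta(1,\cdot)=0$, then $f=0$.\\
(ii) The restrictions to $K$ of the functions in $\mathcal E$ are dense in $L^2(K)$.
\end{lemma}

\begin{proof}
(i) We use (UC1) and (UC2) with time reversed. By (UC2), $\zeta=0$ for $x>R$. If $J$ is a component of $(0,1)\setminus T$, the equation is homogeneous on $J\times\R$, so $\zeta=0$ there by (UC1). These strips are dense in $D$. Hence $\zeta=0$ and $f=0$.

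(ii) Fix $\phi\in L^2(K)$ and $\delta>0$. By (\ref{pair}) and (i), no non--zero $f\in L^2(K)$ is orthogonal to $p[a,g]$ for all $g$. Thus for each $a\in\mathcal B$ there is $g$ with
\begin{equation}\label{close}
\|p[a,g]-\phi\|_{L^2(K)}<\delta.
\end{equation}
By the energy estimate, the Aubin--Lions lemma and uniqueness for (\ref{bw}), the map $(a,g)\mapsto p[a,g]$ is continuous from $\mathcal B\times L^2(\R)$ to $L^2_{\rm loc}([0,1]\times\R)$. So (\ref{close}) is an open condition on $a$, and it is a convex condition on $g$. A finite partition of unity on $\mathcal B$ gives a continuous map $a\mapsto g(a)$ such that (\ref{close}) holds with $g=g(a)$ for all $a$. The correspondence
$$a\mapsto\{a'\in\mathcal B:a'p[a,g(a)]=\kappa|p[a,g(a)]|\}$$
has non--empty convex values and a closed graph. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $a$. Then $p[a,g(a)]$ belongs to $\mathcal E$ and satisfies (\ref{close}).
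\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Let $\mathcal X$ be the set of measurable $b$ with $b=\theta$ on $S$ and $|b|=\kappa$ off $S$. It is a complete metric space for local convergence in measure. Put $D_n:=((0,1)\times[-n,n])\setminus S$. Let $\mathcal O_n$ be the set of $b\in\mathcal X$ for which there is $p\in\mathcal E$ with
\begin{equation}\label{On}
\|\kappa|p|-bp\|_{L^2(D)}<\frac1n,\qquad|D_n\cap\{bp<\kappa/2\}|<\frac1n.
\end{equation}
For fixed $p$, both left--hand sides are continuous in $b\in\mathcal X$. Hence $\mathcal O_n$ is open.

We show that $\mathcal O_n$ is dense. Let $b\in\mathcal X$, let $R\ge n$ be an integer, and let $\delta>0$. Choose a compact nowhere dense set $T$ with $T_0\subset T\subset(0,1)$ and $|T|>1-\delta/R$. By Lemma \ref{Lrunge}, (ii), there is $p\in\mathcal E$ with
$$\|p-\kappa^{-1}b1_{D\setminus S}\|_{L^2(T\times[-R,R])}<\delta.$$
Define $\tilde b\in\mathcal X$ off $S$ by $\tilde b=\kappa$ where $p\ge0$ and $\tilde b=-\kappa$ where $p<0$. The function $\kappa|p|-\tilde bp$ vanishes off $S$ and has $L^2$ norm at most $2\kappa\delta$. On $D_R$, outside a set of measure at most $2\delta+4\delta^2$, we have $|p-b/\kappa|\le1/2$, and hence $\tilde b=b$ and $\tilde bp\ge\kappa/2$. For small $\delta$ and large $R$, the function $\tilde b$ belongs to $\mathcal O_n$ and is as close to $b$ as we wish.

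The functions satisfying (i) also form a dense open subset of $\mathcal X$. By Baire's theorem, some $b$ satisfies (i) and lies in every $\mathcal O_n$. Let $p_n=p[a_n,g_n]$, with $a_np_n=\kappa|p_n|$, satisfy (\ref{On}) for this $b$.

We prove (ii). Let $b'\in\mathcal B$ be such that $b'(t,X'(t))=E[\beta'(t)|X'(t)]$. By Girsanov's theorem, $X(t)$ and $X'(t)$ have densities $\rho(t,\cdot)$ and $\rho'(t,\cdot)$ whose $L^2$ norms are at most $Ct^{-1/4}$. Thus $\rho,\rho'\in L^2(D)$. The bounded function
$$\zeta(t,x):=P(X'(t)\le x)-P(X(t)\le x)$$
vanishes at $t=0$ and $t=1$. By It\^o's formula it is a distributional solution of $\partial_t\zeta-\frac12\partial_x^2\zeta=b\rho-b'\rho'$. Hence it is given by Duhamel's formula and belongs to $\mathcal W_2(D)$. For every $a\in\mathcal B$ it solves (\ref{fw}) with
\begin{equation}\label{f}
f=(a-b')\rho'-(a-b)\rho.
\end{equation}
Take $a=a_n$. By (\ref{pair}) and (\ref{On}),
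$$\int_D(\kappa|p_n|-b'p_n)\rho'\,dtdx=\int_D(\kappa|p_n|-bp_n)\rho\,dtdx\to0.$$
The left integrand is non--negative. On $D_n\cap\{bp_n\ge\kappa/2\}$ it equals $|b-b'||p_n|\rho'$, which is at least $\frac12|b-b'|\rho'$. By the second inequality in (\ref{On}), $(b-b')\rho'=0$ a.e. off $S$.

Now take $a=b$ in (\ref{f}). Then $f=(b-b')\rho'$ vanishes off $S$, and Lemma \ref{Lrunge}, (i) gives $f=0$. This is (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
(i) Choose $v_0$ with $L(v_0)>\bar L(v_0)$. The set $\{\bar L<\infty\}$ is an interval, a ball or $\R^d$, and $v_0$ is not an extreme point of it. So $v_0$ is an interior point, and $v_0\in\partial H(p_0)\setminus\Gamma(p_0)$ for some $p_0$. Under our hypothesis $\partial H(p_0)$ is a segment, and its endpoints lie in $\Gamma(p_0)$. After a rotation,
$$\partial H(p_0)=\bar v+[-\kappa,\kappa]e_1,\qquad v_0=\bar v+\theta e_1,\quad|\theta|<\kappa.$$
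Take $b$ from Theorem \ref{T4} with $P_0=\delta_0$. Let $Y$ be the corresponding diffusion and $W''$ an independent $(d-1)$--dimensional Brownian motion. Let $P_1$ be the law at time $1$ of $t\bar v+(Y(t),W''(t))$. By Lemma \ref{Lpur}, (ii), $V=\bar L(m)<\infty$, minimizers exist, and their drifts lie in $\Gamma(p_0)$.

A minimizer thus has the form $X'(t)=t\bar v+(Y'(t),W''(t))$. Here $W''$ now denotes the last $d-1$ components of its noise, and $Y'$ has a drift $\beta'$ with $|\beta'|\le\kappa$. The variables $Y'(1)$ and $W''(1)$ are independent, because $P_1$ is a product measure. For $\xi\in\mathbb Q^{d-1}$, change the probability by the density $\exp(\xi\cdot W''(1)-|\xi|^2/2)$. This changes neither the drift of $Y'$ nor the law of $Y'(1)$. Theorem \ref{T4}, (ii) gives, for almost all $t$,
$$E[(\beta'(t)-b(t,Y'(t)))e^{\xi\cdot W''(t)}\,|\,Y'(t)]=0.$$
By uniqueness of Laplace transforms, $E[\beta'(t)|X'(t)]=b(t,Y'(t))$. If $X'$ were Markovian, its drift would equal $v_0\notin\Gamma(p_0)$ whenever $(t,Y'(t))\in S$. By Girsanov's theorem this occurs on a set of positive $dtdP$--measure, a contradiction.

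(ii) Take $b$, $X$ and $P_1$ from Theorem \ref{T4} with $P_0=\delta_0$, $\kappa=M$ and $\theta=M/2$. Here $\bar L(v)=M^{\alpha-1}|v|$ on $[-M,M]$. By Theorem \ref{T4}, (ii) and Jensen's inequality,
$$V\ge E\int_0^1\bar L(b(t,X(t)))dt>\bar L(m).$$
Indeed, all processes of finite cost have the marginals of $X$, since $\zeta=0$ in the preceding proof. The second inequality is strict because $b$ changes sign. Apply Lemma \ref{Lpur}, (i) with $v=b$ off $S$ and $v=M1_{\{y<1/2\}}$ on $S$. It shows that the first inequality is an equality. A Markovian process of finite cost has drift $b$, and its cost is strictly larger than $V$ because $L(M/2)>\bar L(M/2)$.
\end{proof}

\section{Appendix}

It remains to prove Lemmas \ref{Ldual} and \ref{Lpur}.

\begin{proof}[Proof of Lemma \ref{Ldual}]
We follow the scheme of \cite{MT,TT}. Let $\A(P_0)$ be the class of processes (\ref{X}) with initial law $P_0$, and put $J(X):=E\int_0^1\bar L(\beta)dt$. By (A1), $\bar V<\infty$.

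Let $X_k\in\A(P_0)$ be such that $J(X_k)$ is bounded. By (\ref{coer}), the laws of $(X_k,W_k)$ are tight in $C([0,1];\R^{2d})$. Under a limit law, $W$ is a Brownian motion for the filtration of $(X,W)$. The functional $\varphi\mapsto\int_0^1\bar L(\varphi')dt$, set equal to $\infty$ unless $\varphi$ is absolutely continuous, is lower semicontinuous under uniform convergence. Applying it to $X-W$, we find that $X\in\A(P_0)$ and $J(X)\le\liminf J(X_k)$ along the convergent subsequence. Hence $\bar V$ is attained, and $Q\mapsto\bar V(P_0,Q)$ has weakly compact sublevel sets.

This function of $Q$ is convex, since two processes can be mixed by a coin toss at time $0$. Extend it by $\infty$ to all finite signed measures. It is then lower semicontinuous for the Hausdorff topology induced by $C_c^\infty(\R^d)$. By the Fenchel--Moreau theorem there are $g_n\in C_c^\infty(\R^d)$ with
\begin{equation}\label{FM}
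\int g_ndP_1-\sup_{X\in\A(P_0)}\{E[g_n(X(1))]-J(X)\}\ge\bar V-\frac1n.
\end{equation}
Choose the mollification $H_n$ so that $|H_n-H|\le1/n$ on $\{|p|\le\|\nabla g_n\|_\infty\}$. Let $u_n$ be the classical solution of (\ref{HJBn}) with $u_n(1,\cdot)=g_n$. It is bounded with all its derivatives, and $|\nabla u_n|\le\|\nabla g_n\|_\infty$. For $X\in\A(P_0)$, It\^o's formula gives
\begin{equation}\label{ito}
\left|E[g_n(X(1))]-\int u_n(0,\cdot)dP_0-E\int_0^1\{\beta\cdot\nabla u_n-H(\nabla u_n)\}dt\right|\le\frac1n.
\end{equation}
By Girsanov's theorem there is $X\in\A(P_0)$ whose drift is a Borel selection of $\partial H(\nabla u_n)$. For this $X$ the last integrand in (\ref{ito}) is $\bar L(\beta)$. So the supremum in (\ref{FM}) is at least $\int u_n(0,\cdot)dP_0-1/n$, and
$$\int g_ndP_1-\int u_n(0,\cdot)dP_0\ge\bar V-\frac2n.$$
Applying (\ref{ito}) to $X\in\A(P_0,P_1)$ gives (\ref{gap}).
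\end{proof}

\begin{proof}[Proof of Lemma \ref{Lpur}]
(i) Regard $y$ as a point of the circle $\R/\mathbb Z$, and put
$$\sigma(t,x,y):=\int_0^y\{v(t,x,y')-b(t,x)\}dy'.$$
This function is bounded and periodic in $y$. For a constant $K\ge\sup|\sigma|^2$, the operator
$$\mathcal G:=\tfrac12\Delta_x+\sigma\cdot\nabla_x\partial_y+\tfrac K2\partial_y^2+v\cdot\nabla_x$$
has bounded coefficients and a non--negative definite diffusion matrix. For a test function $\varphi(x,y)$, integration by parts in $y$ gives
$$\int_0^1\mathcal G\varphi\,dy=(\tfrac12\Delta_x+b\cdot\nabla_x)\int_0^1\varphi\,dy.$$
Hence, if $P_t$ is the law of $X(t)$, the measures $P_t(dx)dy$ solve the Fokker--Planck equation of $\mathcal G$. We use the superposition principle \cite[Theorem 2.6]{F}, after embedding the circle in $\R^2$. It states that a weakly continuous probability solution of such an equation with bounded Borel coefficients is the family of marginals of a solution of the martingale problem. Let $(X',Y')$ be this solution. By L\'evy's theorem, $X'$ has the form (\ref{X}) with drift $v(t,X'(t),Y'(t))$. It has the required marginals and cost.

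(ii) We may take $b$ with values in $\partial H(p_0)$, the convex hull of $\Gamma(p_0)$. By Carath\'eodory's theorem and measurable selection, there is $v$ as in (i) with values in $\Gamma(p_0)$. The resulting process has cost $p_0\cdot m-H(p_0)\le\bar L(m)$. By (\ref{jensen}), it is a minimizer and $V=\bar V=\bar L(m)=p_0\cdot m-H(p_0)$. For any minimizer,
$$E\int_0^1\{L(\beta)+H(p_0)-p_0\cdot\beta\}dt=0.$$
The integrand is non--negative, so $\beta\in\Gamma(p_0)$ a.e.
\end{proof}

\end{document}
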